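\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Res}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\TV}{d_{\mathrm{TV}}}
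\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}

\title{\textbf{The detection boundary for communities\\
in the weight-dependent random connection model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the two-community weight-dependent random connection model with preferential attachment exponent $\gamma\in(0,1)$, every fixed assortative signal is known to be detectable in a large enough window. We determine how faint the signal may be in a window of volume $n$. Multiply the difference of the two connection profiles by $b_n$. We show that (i) in every dimension, consistent detection is possible if and only if $b_n/b_n^*\to\infty$, where $b_n^*=n^{-1/6}$ for $\gamma\leq4/5$ and $b_n^*=n^{-\gamma/(8-4\gamma)}$ for $\gamma\geq4/5$; (ii) in dimension $d\geq2$, this boundary is attained, with no logarithmic loss, by one test that knows neither the ages, nor the profiles, nor the intensity, nor $\gamma$. We also identify the limit of the likelihood ratio on the boundary. Below $4/5$ it is lognormal and comes from triangles. Above $4/5$ it is a product of hyperbolic cosines over a Poisson process, and comes from a few pairs of hubs that lie unusually close to each other. The profiles need only be measurable and integrable, and the signal may change sign.
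\end{abstract}

\noindent{\bf Keywords:} random connection models, preferential attachment, community detection, detection boundary, contiguity, adaptive testing

\section{Introduction}

Before dividing a spatial network into communities, one should check that proximity and unequal popularity do not already explain its edges. A negative answer is informative only if one knows how weak a community effect the data could have revealed. This paper computes that limit of resolution for a geometric model with power-law degrees.

In the sparse symmetric stochastic block model with two groups, a signal below a fixed threshold cannot be detected consistently, however large the graph \cite{mns}. Observed geometry removes this threshold. Abbe, Baccelli and Sankararaman \cite{abs} proved this for the Euclidean random connection model by counting triangles. Bernard and Lachi\`eze-Rey \cite{blr} proved it for the weight-dependent random connection model (WDRCM) with the preferential attachment kernel of \cite{gglm}, whose degrees have tail exponent $1+1/\gamma$. Their test uses neither the ages of the vertices nor the connection profiles. It assumes that $\gamma$ is known and that the signal is assortative.

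Both results concern a fixed signal. For a signal of amplitude $b$ in volume $n$, the guarantee of \cite[Section~3.4]{blr} requires $b$ to be at least of order $n^{-1/(24d)}$. The coupling in \cite[Proposition~3.11]{blr} excludes detection only for $b=o(n^{-2})$. Neither bound is presented there as optimal. We answer the two questions that this gap raises.
\begin{itemize}
\item Where is the {\it detection boundary} for an observer who knows the ages and all parameters? We find the boundary and the limiting likelihood ratio on it. Both change in nature at $\gamma=4/5$, that is, at degree exponent $9/4$.
\item How much is lost by an {\it agnostic} observer, who sees only positions and edges and must rule out every measurable profile and every $\gamma$? For $d\geq2$, nothing is lost in the rate.
\end{itemize}

The two regimes can be guessed as follows. A triangle carries information of order $b^6$, and the number of triangles is of order $n$, which suggests $b\asymp n^{-1/6}$. On the other hand, two hubs of age about $a$ at distance about $a^{-\gamma/d}$ share about $a^{-\gamma}$ neighbours. The window contains about $na^{2-\gamma}$ such pairs, so the best of them share $D=n^{\gamma/(2-\gamma)}$ neighbours. Communities move this number up or down by about $b^2D$, according to whether the two labels agree, while its standard deviation is about $\sqrt D$. This suggests $b\asymp D^{-1/4}$, which is the smaller value exactly when $\gamma>4/5$. The decisive vertices are then not the largest hubs, whose degrees are of order $n^\gamma$.

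To prove that no other structure does better, we must control cycles of all lengths although the degrees may have infinite variance. We cut each cycle at its locally oldest vertices and bound the result by a Hilbert--Schmidt norm. Decomposing paths according to age is an idea of Gracar, L\"uchtrath and M\"orters \cite{glm}. Identifying a likelihood ratio by exhausting its second moment is the method of small subgraph conditioning \cite{janson,mns}. Signed triangles and quadrilaterals are standard statistics when positions are latent or absent \cite{bder,jkl}. In that setting, see \cite{linlu} for likelihood limits driven by triangles, and \cite{huangli} for a kernel where quadrilaterals win because the triangle signal cancels. Here nothing cancels, and triangles are overtaken by an extreme-value effect. Point process limits for subgraph counts driven by hubs, in the model without communities, appear in \cite{ho}.

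The agnostic test cannot centre edges by their connection probabilities, because the age of a typical vertex cannot be estimated. We use instead that the logarithms of the kernel values around a triangle have a rational joint Laplace transform. Every model without communities therefore satisfies exact differential identities linking its edge, wedge and triangle probabilities, whatever its profile. The wedge identity determines $\gamma$ to order $n^{-1/2}$. The triangle identity, and an analogue for a single pair of hubs, are violated by communities. For one edge, this rational structure underlies the injectivity lemma of \cite{blr}, from which we also take the comparison with the whole null family and the use of auxiliary colours. Our identities are a spatial counterpart of the algebraic relation between edges, wedges and triangles used by Gao and Lafferty \cite{gl}.

Section~\ref{sec:model} states the results, Section~\ref{sec:oracle} treats the likelihood ratio, and Section~\ref{sec:agnostic} the agnostic test. Two routine estimates are proved in Appendix~\ref{app}.

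\section{Model and main results}\label{sec:model}

\subsection{Marked process and signal amplitude}
Let $d\geq1$, $\lambda>0$, $\gamma\in(0,1)$, and let $B_n\subset\R^d$ be the centred cube of volume $n$. The vertices $X=(x,u)$ form a Poisson process $\bar\eta_n$ of intensity $\lambda$ on $B_n\times(0,1]$. As in \cite{blr}, we call $u$ the age. It plays the role of a birth time: $X$ is \emph{older} than $Y$ if $u_X<u_Y$. Set
\[
g(u,u')=(u\wedge u')^\gamma(u\vee u')^{1-\gamma},\qquad \kappa_{XY}=g(u_X,u_Y)|x-y|^d .
\]
The density parameter $\beta$ of \cite{blr} is absorbed into the profiles. Let $\F$ be the set of measurable maps $(0,\infty)\to[0,1]$. Fix $\phin,\phout\in\F$, put $\pbar=(\phin+\phout)/2$ and $\psi=\phin-\phout$, and assume throughout:
\begin{description}
\item[(A0)] $\int_0^\infty\pbar(t)\dd t<\infty$.
\item[(N)] $\psi$ is not almost everywhere zero.
\end{description}
No monotonicity or sign condition is imposed.

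For $b\in[0,1]$, the law $\Q_b$ is defined as follows. Vertices receive independent uniform labels $\sigma_X\in\{-1,1\}$, which are never observed. Given vertices and labels, edges are independent, with probabilities
\begin{equation}\label{eq:model}
\pbar(\kappa_{XY})+\frac b2\,\sigma_X\sigma_Y\,\psi(\kappa_{XY}).
\end{equation}
Thus $\Q_1$ has profiles $\phin$ and $\phout$. We write $\PP_{\lambda,\gamma,\varphi}$ for the null model with connection probabilities $\varphi(\kappa_{XY})$, and $\PP=\PP_{\lambda,\gamma,\pbar}=\Q_0$.

\subsection{The critical scale and its constants}
Define
\[
b_n^*=\begin{cases}n^{-1/6},&\gamma\leq4/5,\\ n^{-\gamma/(8-4\gamma)},&\gamma\geq4/5,\end{cases}
\qquad\quad
h=\frac{\psi^2}{4\pbar(1-\pbar)},\qquad I=\int_{\R^d}h(|z|^d)\dd z,
\]
with $0/0=0$. Since $|\psi|\leq2\min(\pbar,1-\pbar)$, we have $h\leq\min(1,2\pbar)$, so $0<I<\infty$. For vertices at $0,x,y$ with age vector $\mathbf u$, let
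\[
c_\triangle=\frac{\lambda^3}6\int_{(\R^d)^2}\int_{(0,1)^3}h(\kappa_{0x})h(\kappa_{0y})h(\kappa_{xy})\dd\mathbf u\dd x\dd y .
\]
For $\gamma\geq4/5$, equip $\Xi=\{(s,t,y):0<s<t<\infty,\ y\in\R^d\}$ with the measure $\nu=\lambda^2\dd s\dd t\dd y$, and let
\begin{equation}\label{eq:mu}
\mu(s,t,y)=\lambda\int_0^1\!\!\int_{\R^d}h(s^\gamma u^{1-\gamma}|z|^d)\,h(t^\gamma u^{1-\gamma}|z-y|^d)\dd z\dd u,
\qquad c_\square=\nu(\mu>1).
\end{equation}
Both constants lie in $(0,\infty)$, by Lemmas~\ref{lem:arches} and~\ref{lem:mu}.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$, and let $G_0,G_1,\ldots$ be independent standard Gaussian variables, independent of it. For $\theta\geq0$, set
\begin{align*}
L_\theta^\triangle&=\exp\bigl(\sqrt{\mathsf v_0}\,G_0-\mathsf v_0/2\bigr),&\mathsf v_0&=\theta^6c_\triangle,\\
L_\theta^\square&=\prod_{i\geq1}e^{-\mathsf v_i/2}\cosh\bigl(\sqrt{\mathsf v_i}\,G_i\bigr),&\mathsf v_i&=\theta^4(c_\square/\Gamma_i)^{\gamma/(2-\gamma)} .
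\end{align*}

\subsection{Main results}

\begin{theorem}[Detection boundary and critical likelihood ratio]\label{th:oracle}
Let $d\geq1$ and suppose that positions, ages and edges are observed. Let $b_n/b_n^*\to\theta\in[0,\infty]$, and write $L_n=\mathrm d\Q_{b_n}/\mathrm d\PP$.
\begin{enumerate}
\item If $\theta<\infty$, then under $\PP$ the variable $L_n$ converges in law to
\[
L_\theta=\begin{cases}L_\theta^\triangle,&\gamma<4/5,\\ L_\theta^\triangle L_\theta^\square,&\gamma=4/5,\\ L_\theta^\square,&\gamma>4/5.\end{cases}
\]
The two models are mutually contiguous, and $\TV(\PP,\Q_{b_n})\to\E(1-L_\theta)_+<1$. This limit vanishes if and only if $\theta=0$.
\item If $\theta=\infty$, then $\TV(\PP,\Q_{b_n})\to1$.
\end{enumerate}
\end{theorem}

By contiguity along subsequences, a test of asymptotic level $\alpha<1$ can have power tending to one only if $b_n/b_n^*\to\infty$, even when it is given the ages and all parameters. The next theorem shows that this condition suffices for a test that is given none of them.

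\begin{theorem}[An agnostic test attaining the boundary]\label{th:agnostic}
Let $d\geq2$ and $\alpha\in(0,1)$. There are randomised tests $\tau_n\in\{0,1\}$, defined from $d,\alpha,n$, the positions and the edges only, with the following properties.
\begin{enumerate}
\item For all $\lambda>0$ and $\gamma\in(0,1)$,
\[
\limsup_{n\to\infty}\ \sup_{\varphi\in\F}\ \PP_{\lambda,\gamma,\varphi}(\tau_n=1)\leq\alpha .
\]
\item For all $\lambda>0$, $\gamma\in(0,1)$ and all profiles satisfying {\rm(A0)} and {\rm(N)},
\[
\Q_{b_n}(\tau_n=1)\longrightarrow1\qquad\text{whenever }b_n/b_n^*\to\infty .
\]
\end{enumerate}
\end{theorem}

Already for $b_n=1$, this covers two cases outside \cite[Theorem~2.6]{blr}: signals of arbitrary sign, and unknown $\gamma$. The second is raised in \cite[Remark~2.11]{blr}, where the rate for estimating $\gamma$ is also left open; see Remark~\ref{rem:gamma} below.

Expectations of sums over vertices are computed by the Mecke formula \cite[Theorem~4.4]{lp}. ``With high probability'' means with probability tending to one as $n\to\infty$.

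\section{The likelihood ratio with observed ages}\label{sec:oracle}

Until the last paragraph of this section, $b=b_n$ and $\theta<\infty$. In particular $nb^6=O(1)$. We use a truncation parameter $R$, and call a family $Y_{n,R}$ \emph{negligible} if
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\Prob(|Y_{n,R}|>\varepsilon)=0\qquad\text{for every }\varepsilon>0 .
\]

\subsection{Expansion over even graphs}
For a pair $e=\{X,Y\}$, let $\mathbf 1_e$ be its edge indicator and $\sigma_e=\sigma_X\sigma_Y$. A subscript $e$ on a profile denotes its value at $\kappa_{XY}$. Put
\[
\xi_e=\frac{b\psi_e}2\,\frac{\mathbf 1_e-\pbar_e}{\pbar_e(1-\pbar_e)},\qquad w_e=b^2h_e .
\]
Given the labels, the likelihood ratio of $\mathbf 1_e$ is $1+\sigma_e\xi_e$. Conditionally on $\bar\eta_n$,
\begin{equation}\label{eq:xi}
\begin{gathered}
|\xi_e|\leq b,\qquad \E_\PP\,\xi_e=0,\qquad \E_\PP\,\xi_e^2=w_e,\\
\E_{\Q_b}[\xi_e\mid\sigma]=\sigma_ew_e,\qquad \bigl|\E_{\Q_b}[\xi_e^2\mid\sigma]-w_e\bigr|\leq bw_e .
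\end{gathered}
\end{equation}
For a set $F$ of pairs, write $\xi_F,w_F,h_F$ for products over $F$. Call $F$ \emph{even} if every vertex has even degree in $F$. Averaging $\prod_e(1+\sigma_e\xi_e)$ over labels gives $L_n=\sum_{F\text{ even}}\xi_F$. By orthogonality,
\begin{equation}\label{eq:even}
\E_\PP[L_n^2\mid\bar\eta_n]=\sum_{F\text{ even}}w_F .
\end{equation}

\subsection{Arches and triangles}
An \emph{arch} of length $k\geq2$ is a sequence of vertices $(X_0,\ldots,X_k)$ such that
\[
u_{X_0}<\cdots<u_{X_j}>\cdots>u_{X_k}\qquad\text{for some }0<j<k .
\]
Its vertices are distinct, except that $X_0=X_k$ is allowed when $k\geq3$. Let $H^{(k)}_{XY}$ be the sum of $\prod_ih(\kappa_{X_{i-1}X_i})$ over arches of length $k$ from $X$ to $Y$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the entrywise $\ell^1$ and $\ell^2$ norms.

Tile $\R^d$ by cubes of side $R$, and call those contained in $B_n$ \emph{cells}. Let $\mathcal T_R$ be the set of triples of vertices that lie in one cell and have ages at least $1/R$. We identify a triple with its three pairs, whether or not they are edges.

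\begin{lemma}[Weight of arches]\label{lem:arches}
Let $\Lambda=\max\{1,\lambda I/(1-\gamma)\}$. Then
\[
\E\|H^{(k)}\|_1\leq2k\lambda n\Lambda^k,\qquad \|H^{(3)}\|_2=\oP(n).
\]
Moreover, $n^{-1}\sum_{T\in\mathcal T_R}h_T\to c_R$ in probability, where $c_R\to c_\triangle\in(0,\infty)$ as $R\to\infty$. The same normalised sum over all other triples is negligible.
\end{lemma}
\begin{proof}
From a vertex of age $u$, one step to an older vertex has total mass at most
\[
\lambda I\int_0^us^{-\gamma}u^{\gamma-1}\dd s\leq\Lambda .
\]
Integrate each side of an arch from its end towards $X_j$, and then integrate over $X_j$. If $X_0=X_k$, first bound the last factor $h$ by one. Summing over $j$ gives the first bound. The same computation gives $c_\triangle<\infty$.

Let $\zeta(X)$ be the row sum of $H^{(3)}$ at $X$, computed in the Poisson process on all of $\R^d\times(0,1]$. Its Palm mean is an integral over arches modulo translations, and is finite by the same computation. Hence
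\[
\Prob\Bigl(\max_{X\in\bar\eta_n}\zeta(X)>\varepsilon n\Bigr)\leq\lambda n\,\Prob^0(\zeta>\varepsilon n)\longrightarrow0 .
\]
It follows that $\|H^{(3)}\|_2^2\leq\|H^{(3)}\|_1\max_X\zeta(X)=\oP(n^2)$.

The law of large numbers over cells gives the limit $c_R$, also in mean, and $c_R\uparrow c_\triangle$ by monotone convergence. The normalised sum over the other triples has mean at most $c_\triangle-c_R+o(1)$. Finally, \cite[Lemma~3.4]{blr} states that the integral defining $c_\triangle$ is positive, in every dimension, for every $h\in\F$ that is not almost everywhere zero.
\end{proof}

\subsection{Twin hubs}
It remains to study $M=H^{(2)}$, a weighted count of common younger neighbours. Set
\[
a=n^{-1/(2-\gamma)},\qquad D=a^{-\gamma}=n^{\gamma/(2-\gamma)},\qquad\text{so that }na^2D=1 .
\]
For $\gamma\geq4/5$, we have $b_n^*=D^{-1/4}$. The \emph{type} of a pair $(x,s),(y,t)$ with $s<t$ is
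\[
\bigl(s/a,\ t/a,\ (y-x)/D^{1/d}\bigr)\in\Xi .
\]
A \emph{twin pair} is a pair with type in $\Xi_R=\{(s,t,y)\in\Xi:t\leq R,\ |y|\leq R\}$. For $\gamma<4/5$, we declare that there are no twin pairs.

\begin{lemma}[Limiting twin process]\label{lem:mu}
Let $\gamma\geq4/5$. Then $\int\min(\mu,\mu^2)\dd\nu<\infty$, $0<c_\square<\infty$, and
\begin{equation}\label{eq:tail}
\nu(\mu>r)=c_\square\,r^{-(2-\gamma)/\gamma},\qquad r>0 .
\end{equation}
For fixed $R$, twin pairs are disjoint with high probability. The point process of their rescaled positions $x/n^{1/d}$ and their types converges in total variation to a Poisson process on $B_1\times\Xi_R$ with intensity $\mathrm dx\otimes\nu$.
\end{lemma}
\begin{proof}
Directly from \eqref{eq:mu},
\[
\mu(s,t,y)\leq\frac{\lambda I}\gamma\,t^{-\gamma},\qquad \int_{\R^d}\mu(s,t,y)\dd y=\frac{\lambda I^2}{2\gamma-1}(st)^{-\gamma}>0 .
\]
Thus $\int\min(\mu,\mu^2)\dd\nu\leq C\int_0^1t^{1-2\gamma}\dd t+C\int_1^\infty t^{1-3\gamma}\dd t<\infty$, and $c_\square<\infty$. The map $(s,t,y)\mapsto(cs,ct,c^{-\gamma/d}y)$ multiplies $\mu$ by $c^{-\gamma}$ and volumes by $c^{2-\gamma}$. This gives \eqref{eq:tail}, and $c_\square>0$ because $\mu$ is not almost everywhere zero. The Poisson limit is of the classical kind \cite{sb} and is proved in Appendix~\ref{app}.
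\end{proof}

\begin{lemma}[Common neighbours]\label{lem:M}
If $\gamma<4/5$, then $\|M\|_2=\oP(n^{2/3})$. If $\gamma\geq4/5$, then $\|M\|_2=\OP(D)$, and the sum of $(M_{XY}/D)^2$ over pairs that are not twins is negligible. In this case, for fixed $R$, we also have $M_{XY}/D=\mu(\mathrm{type})+\oP(1)$ simultaneously for all twin pairs.
\end{lemma}
\begin{proof}
Under the Palm law at $X\neq Y$, the entry $M_{XY}$ is a Poisson sum of terms in $[0,1]$. Its variance is therefore at most its mean $\bar M_{XY}$. With $\bar M_{XX}=0$,
\begin{equation}\label{eq:Mbar}
\E\|M-\bar M\|_2^2\leq\E\|M\|_1=O(n).
\end{equation}
Let $\bar\gamma=\max(\gamma,3/4)$, and let $t$ be the larger of the two ages. Then $\bar M_{XY}\leq Ct^{-\bar\gamma}$. The expected sum of $\bar M_{XY}$ over pairs whose larger age lies in $\mathrm dt$ is at most
\[
Cn\,t^{-1}\int_t^1(t/u)^{2-2\gamma}\dd u\dd t\leq Cn\,t^{1-2\bar\gamma}\dd t .
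\]
Put $\bar a=n^{-1/(2-\bar\gamma)}$. The entries with $t\leq\bar a$ have expected sum $O(n\bar a^{2-2\bar\gamma})=O(\bar a^{-\bar\gamma})$. The others have expected sum of squares $O(n\bar a^{2-3\bar\gamma})=O(\bar a^{-2\bar\gamma})$. With \eqref{eq:Mbar}, this gives $\|M\|_2=\OP(n^{\bar\gamma/(2-\bar\gamma)})$, which proves both norm bounds.

Now let $\gamma\geq4/5$. By \eqref{eq:Mbar}, $\|M-\bar M\|_2=\oP(D)$, so we may replace $M$ by $\bar M$. After scaling space by $D^{1/d}$, the ratio $\bar M_{XY}/D$ is the integral \eqref{eq:mu} at the type of the pair, restricted to $u>t$ and $z\in D^{-1/d}(B_n-x)$. It is thus at most $\mu$. It tends to $\mu$ when the type and an interior rescaled position are fixed, because $D=o(n)$. Lemma~\ref{lem:mu} then gives the assertion on twins.

Since $na^2D=1$, the sum of $\min(\mu,\mu^2)$ over the other pairs has mean at most $\int_{\Xi\setminus\Xi_R}\min(\mu,\mu^2)\dd\nu$. It is therefore negligible. Whenever it is less than one, it equals the sum of $\mu^2$ over these pairs.
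\end{proof}

\subsection{Only triangles and twins contribute}
Enumerate the twin pairs as $(X_i,Y_i)$, $1\leq i\leq k$, and define
\[
W_0=\sum_{T\in\mathcal T_R}\xi_T,\quad v_0=\sum_{T\in\mathcal T_R}w_T,\qquad
W_i=\sum_{Z\text{ younger than }X_i,Y_i}\xi_{X_iZ}\,\xi_{Y_iZ},\quad v_i=b^4M_{X_iY_i}.
\]

\begin{proposition}[Second moment]\label{prop:second}
There is a negligible family $\varepsilon_{n,R}\in[0,\infty]$, depending only on $\bar\eta_n$, such that
\[
\E_\PP[L_n^2\mid\bar\eta_n]\leq e^{\varepsilon_{n,R}}\,e^{v_0}\prod_{i=1}^k\cosh v_i .
\]
\end{proposition}
\begin{proof}
We may assume that the twin pairs are disjoint. A \emph{twin arch} is an arch of length two whose ends form a twin pair. A \emph{twin square} is a cycle made of two twin arches with the same ends.

Decompose each even graph into edge-disjoint cycles, and merge the twin squares of each twin pair. The merged graph consists of an even number of distinct twin arches. For pair $i$, such graphs have total weight at most $\sum_{l\geq0}v_i^{2l}/(2l)!=\cosh v_i$. By \eqref{eq:even},
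\[
\E_\PP[L_n^2\mid\bar\eta_n]\leq\exp\Bigl(\sum_Cw_C\Bigr)\prod_{i=1}^k\cosh v_i,
\]
where $C$ runs over cycles other than twin squares. We show that $\sum_Cw_C-v_0$ is negligible.

Write $\sum_{l\geq2}b^{2l}H^{(l)}=S_{\rm tw}+S$, where $S_{\rm tw}$ collects the twin arches. Lemma~\ref{lem:arches} gives
\begin{equation}\label{eq:long}
b^6\|H^{(3)}\|_2=\oP(1),\qquad \sum_{l\geq4}b^{2l}\|H^{(l)}\|_1=\OP(nb^8)=\oP(1).
\end{equation}
Together with Lemma~\ref{lem:M}, this shows that $\|S\|_2$ is negligible. Also $\|S_{\rm tw}\|_2\leq b^4\|M\|_2=\OP(1)$, uniformly in $R$. Hence $\delta_{n,R}=\|S\|_2(1+\|S_{\rm tw}\|_2)$ is negligible.

Cut a cycle at each vertex that is older than both of its neighbours on the cycle. The pieces are arches. If there is only one piece, the cycle is a triple or a closed arch of length at least four. By Lemma~\ref{lem:arches} and \eqref{eq:long}, these cycles have total weight $v_0$ plus a negligible term.

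Suppose that there are at least two pieces. Since twin pairs are disjoint, two consecutive twin arches can occur only in a twin square. Any other cycle is therefore a concatenation of $j$ blocks, each consisting of a non-twin arch followed by at most one twin arch. If $j=1$, the twin arch is present. These cycles have total weight at most
\[
\operatorname{tr}(SS_{\rm tw})+\sum_{j\geq2}\operatorname{tr}\bigl[(S+SS_{\rm tw})^j\bigr]\leq\sum_{j\geq1}\delta_{n,R}^{\,j},
\]
where we used $\operatorname{tr}(AA')\leq\|A\|_2\|A'\|_2$ and $\|AA'\|_2\leq\|A\|_2\|A'\|_2$. The right-hand side is negligible.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
We first show that $L_n-L_{n,R}$ is negligible under $\PP$, where
\[
L_{n,R}=e^{W_0-v_0/2}\prod_{i=1}^ke^{-v_i/2}\cosh W_i .
\]
Fix $R$ and $\varepsilon,K,k_0>0$. Call a vertex configuration \emph{regular} if it has at most $k_0$ twin pairs, these are disjoint, every cell has at most $\log n$ vertices, $\varepsilon_{n,R}\leq\varepsilon$, and $v_0+\sum_{i\geq1}v_i^2\leq K$. Condition on a sequence of regular configurations along which $k$ is constant and $v_i\to\bar v_i$ for each $i$.

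For large $n$, the variables $W_0,\ldots,W_k$ use disjoint sets of pairs, as one sees from the older endpoint of each pair. They are thus independent under $\PP$, and under $\Q_b$ given the labels. Each $W_i$ with $i\geq1$ is a sum of independent terms bounded by $b^2$. The variable $W_0$ is a sum over cells of independent terms bounded by $(b\log n)^3\to0$.

Under $\PP$, each $W_i$ has mean $0$ and variance $v_i$. Under $\Q_b$ given the labels, \eqref{eq:xi} shows that $W_0$ has mean $v_0$, and that $W_i$ has mean $\sigma_{X_i}\sigma_{Y_i}v_i$ for $i\geq1$. The variances are $v_i(1+o(1))$, uniformly in the labels. For $W_0$, this uses that a triple $T$ shares a pair with at most $3\log n$ others, each covariance being at most $2b^4w_T$ in absolute value.

By Lindeberg's theorem, $W=(W_i)$ converges in law under $\PP$ to $\pi=\bigotimes_i\mathcal N(0,\bar v_i)$. The signs $\sigma_{X_i}\sigma_{Y_i}$ are independent and uniform, so under $\Q_b$ it converges to the law $f\dd\pi$, where
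\[
f(z)=e^{z_0-\bar v_0/2}\prod_{i\geq1}e^{-\bar v_i/2}\cosh z_i,\qquad
\int f^2\dd\pi=e^{\bar v_0}\prod_{i\geq1}\cosh\bar v_i\leq e^K .
\]
Let $f_N=f\wedge N$. Since $\E_\PP[L_nf_N(W)]=\E_{\Q_b}f_N(W)$, Proposition~\ref{prop:second} gives
\[
\limsup_n\E_\PP\bigl(L_n-f_N(W)\bigr)^2\leq(e^\varepsilon-1)\int f^2\dd\pi+\int(f-f_N)^2\dd\pi .
\]
Also $L_{n,R}-f(W)\to0$ in probability. Letting $N\to\infty$, we obtain
\begin{equation}\label{eq:approx}
\limsup_n\E_\PP\bigl[\,|L_n-L_{n,R}|\wedge1\bigm|\bar\eta_n\bigr]\leq\sqrt{(e^\varepsilon-1)e^K}.
\end{equation}
Every sequence of regular configurations has a subsequence of the kind considered. Hence \eqref{eq:approx} holds uniformly over regular configurations.

The quantity $v_0+\sum v_i^2$ is at most $b^6\|H^{(3)}\|_1+b^8\|M\|_2^2$, which is tight and does not depend on $R$. Choose $K$ large, then $\varepsilon$ small, then $R$ large, and finally $k_0$ large. The right-hand side of \eqref{eq:approx} and the limiting probability of an irregular configuration are then as small as we wish. So $L_n-L_{n,R}$ is negligible.

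For fixed $R$, Lemma~\ref{lem:arches} shows that $v_0$ tends to $\theta^6c_R$ if $\gamma\leq4/5$, and to zero otherwise. For $\gamma\geq4/5$, Lemmas~\ref{lem:mu} and~\ref{lem:M} show that the family $(v_i)_{i\geq1}$ converges in law to the values of $\theta^4\mu$ at the points in $\Xi_R$ of a Poisson process of intensity $\nu$. With the central limit theorem above, this identifies the limit of $L_{n,R}$.

Now let $R\to\infty$. By \eqref{eq:tail}, the nonzero values of $\theta^4\mu$ on the whole process are distributed as the $\mathsf v_i$, $i\geq1$, and their squares are almost surely summable. Given these values, the factors of $L_\theta^\square$ are independent and positive, with mean one and second moments $\cosh\mathsf v_i$. The product therefore converges almost surely, and in conditional $L^2$ along any exhaustion of the indices. Its conditional mean is one, so it is almost surely positive by Kolmogorov's zero--one law.

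We conclude that $L_n\to L_\theta$ in law, with $L_\theta>0$ and $\E L_\theta=1$. Le Cam's first lemma \cite[Lemma~6.4]{vdv} gives mutual contiguity, and
\[
\TV(\PP,\Q_b)=\E_\PP(1-L_n)_+\longrightarrow\E(1-L_\theta)_+<1 .
\]
We have $L_0=1$, whereas $\E L_\theta^2>1$ for $\theta>0$. This proves the first assertion.

Finally, suppose that $b_n/b_n^*\to\infty$. For $b'\leq b$, redraw each pair independently from its null law with probability $1-b'/b$. This preserves $\PP$ and maps $\Q_b$ to $\Q_{b'}$. Thus $\liminf\TV(\PP,\Q_{b_n})\geq\E(1-L_\theta)_+$ for every finite $\theta$. As $\theta\to\infty$,
\[
\E\sqrt{L_\theta^\triangle}=e^{-\mathsf v_0/8}\longrightarrow0,\qquad
\E\sqrt{L_\theta^\square}\leq\sqrt2\,\E e^{-\mathsf v_1/8}\longrightarrow0 .
\]
Hence $L_\theta\to0$ in probability, which proves the second assertion.
\end{proof}

\section{Hidden ages and unknown parameters}\label{sec:agnostic}

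From now on $d\geq2$. The \emph{log-length} of a pair is $\log|x-y|^d$, and we write
\[
F(r)=\pbar(e^r),\qquad \Psi(r)=\tfrac12\psi(e^r).
\]
Derivatives are taken in the sense of distributions, with pairing $\langle\cdot,\cdot\rangle$.

Fix a smooth compactly supported probability density on $\R$. Let $\G$ be the countable family of its rational translates and dilates, together with all their derivatives. Let $\G^{\otimes k}$ be the set of tensor products of $k$ members of $\G$. Finally, let $\Omega\subset\R^3$ be the open set of log-lengths of nondegenerate triangles. It contains every $r$ with $\max_{i,j}|r_i-r_j|\leq1/2$.

\subsection{Identities that do not involve the profile}
Average over ages and labels under $\Q_b$. Let $p_1(r)$ be the probability that a pair of log-length $r$ is an edge. Let $p_2(r_1,r_2)$ be the probability that two pairs with a common vertex are both edges (a \emph{wedge}), and $p_3(r_1,r_2,r_3)$ the probability that all three sides of a triangle are edges.

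Let $(\Delta_1,\Delta_2,\Delta_3)$ be the values of $\log g$ on the three pairs formed from three independent uniform ages. Averaging \eqref{eq:model} over labels gives
\begin{equation}\label{eq:p}
p_k(r)=\E\prod_{i\leq k}F(r_i+\Delta_i)+\mathbf 1_{\{k=3\}}\,b^3\,\E\prod_{i\leq3}\Psi(r_i+\Delta_i),
\end{equation}
which we use to define $p_k$ on all of $\R^k$. Integrating over each ordering of the ages gives, for $\operatorname{Re}z_i\geq0$,
\begin{equation}\label{eq:K}
K_\gamma(z):=\E e^{z\cdot\Delta}=\frac1{3+z_1+z_2+z_3}\sum_{(i,j,l)}\frac1{\bigl(1+\gamma(z_i+z_j)\bigr)\bigl(2+z_i+\gamma(z_j+z_l)\bigr)},
\end{equation}
where the sum is over the six permutations of $(1,2,3)$.

Let $\sB_\gamma$ be the product of the seven linear factors in these denominators, and let $\sA_\gamma=\sB_\gamma K_\gamma$. Both are polynomials in $(\gamma,z)$, and $\sA_\gamma(0)=\sB_\gamma(0)\neq0$. A superscript $0$ means that $z_3$ is set to zero. Also $K_\gamma(z,0,0)=1/\sC_\gamma(z)$, where $\sC_\gamma(z)=(1+\gamma z)(1+z/2)$. Define the residuals
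\begin{align*}
\Res_2(\gamma,p)&=\sB^0_\gamma(\partial)p_2-\sA^0_\gamma(\partial)\bigl(\sC_\gamma(\partial)p_1\bigr)^{\otimes2},\\
\Res_3(\gamma,p)&=\sB_\gamma(\partial)p_3-\sA_\gamma(\partial)\bigl(\sC_\gamma(\partial)p_1\bigr)^{\otimes3}.
\end{align*}

Next fix two vertices $X=(x,s)$ and $Y=(y,t)$, with their labels, and put $V=|x-y|^d$. Locate a third vertex $z$ by
\[
r_1=\log(|z-x|^d/V),\qquad r_2=\log(|z-y|^d/V).
\]
Let $q_X(r_1)$, $q_Y(r_2)$ and $q_{XY}(r_1,r_2)$ be the probabilities that it is adjacent to $X$, to $Y$ and to both, averaged over its own age and label. Define
\[
\Res_4(\gamma,q)=\bigl(1+(1-\gamma)(\partial_1+\partial_2)\bigr)q_{XY}-\bigl(1+(1-\gamma)\partial\bigr)q_X\otimes\bigl(1+(1-\gamma)\partial\bigr)q_Y .
\]

\begin{lemma}[Differential identities]\label{lem:identities}
Under $\Q_b$,
\[
\Res_2(\gamma,p)=0,\qquad \Res_3(\gamma,p)=b^3\sA_\gamma(\partial)\Psi^{\otimes3}.
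\]
Put $\Psi_X=\Psi(\cdot+\log(s^\gamma V))$ and $\Psi_Y=\Psi(\cdot+\log(t^\gamma V))$. For $\chi\in\G^{\otimes2}$,
\begin{equation}\label{eq:R4}
\bigl|\langle\Res_4(\gamma,q)-b^2\sigma_X\sigma_Y\Psi_X\otimes\Psi_Y,\ \chi\rangle\bigr|\leq C_\chi\max(s,t),
\end{equation}
where $C_\chi$ depends only on $\chi$. The same statements hold with $b=0$ for every null profile $\varphi\in\F$.
\end{lemma}
\begin{proof}
Suppose that a random vector $\Delta$ satisfies $\sB(z)\E e^{z\cdot\Delta}=\sA(z)$ for imaginary $z$, with $\sA,\sB$ polynomials. For a test function $\chi$, the functions $\E[(\sB(-\partial)\chi)(\cdot-\Delta)]$ and $\sA(-\partial)\chi$ have the same Fourier transform. Pairing them with a bounded function $f$ gives
\begin{equation}\label{eq:rational}
\sB(\partial)\,\E f(\cdot+\Delta)=\sA(\partial)f .
\end{equation}
Applied to \eqref{eq:p}, this yields
\[
\sC_\gamma(\partial)p_1=F,\quad \sB^0_\gamma(\partial)p_2=\sA^0_\gamma(\partial)F^{\otimes2},\quad \sB_\gamma(\partial)p_3=\sA_\gamma(\partial)\bigl(F^{\otimes3}+b^3\Psi^{\otimes3}\bigr),
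\]
and the first two identities follow.

For \eqref{eq:R4}, let $U$ be the age of the third vertex. Replace $g(s,U)$ and $g(t,U)$ by $s^\gamma U^{1-\gamma}$ and $t^\gamma U^{1-\gamma}$. This has no effect when $U>\max(s,t)$, so each $q$ changes by at most $\max(s,t)$. Define $F_X,F_Y$ like $\Psi_X,\Psi_Y$. The modified $q_X,q_Y,q_{XY}$ are the averages of
\[
F_X,\qquad F_Y,\qquad F_X\otimes F_Y+b^2\sigma_X\sigma_Y\Psi_X\otimes\Psi_Y
\]
under a shift of every coordinate by $(1-\gamma)\log U$. Since $\E U^{(1-\gamma)z}=1/(1+(1-\gamma)z)$, formula \eqref{eq:rational} shows that their residual is exactly $b^2\sigma_X\sigma_Y\Psi_X\otimes\Psi_Y$. Only the boundedness of the profiles was used.
\end{proof}

The next lemma shows that these differential operators cannot annihilate the signal. It replaces the assortativity assumption.

\begin{lemma}[Independence of derivatives]\label{lem:independent}
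Let $f:\R\to\R$ be bounded, measurable, integrable on $(0,\infty)$ and not almost everywhere zero. There is an open interval $J$ of length $1/2$ with the following property. For all $k,N$, there are finitely many $\chi_l\in\G^{\otimes k}$, supported in $J^k$, such that
\[
\Pi\longmapsto\max_l\bigl|\langle\Pi(\partial)f^{\otimes k},\chi_l\rangle\bigr|
\]
is a norm on the polynomials in $k$ variables of degree at most $N$.
\end{lemma}
\begin{proof}
Suppose that $f,f',f'',\ldots$ are linearly dependent on every such interval. On each one, $f$ solves a linear differential equation with constant coefficients, so it agrees almost everywhere with an exponential polynomial. By analyticity on overlaps, the same exponential polynomial works on all of $\R$. Being bounded, it has the form $\sum_jc_je^{\mathrm i\omega_jr}$ with distinct real $\omega_j$. Then $\sum|c_j|^2=\lim_{T\to\infty}T^{-1}\int_0^Tf^2=0$, a contradiction.

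So the derivatives are independent on some $J$. The members of $\G$ supported in $J$ separate distributions on $J$, by mollification. Hence the map $\Pi\mapsto(\langle\Pi(\partial)f^{\otimes k},\chi\rangle)_\chi$ is injective for $k=1$, and for every $k$ by taking tensor products. On a finite-dimensional space, finitely many $\chi$ suffice.
\end{proof}

\subsection{Observable moments and definition of the test}
Give the vertices independent uniform colours in $\{1,2\}$. Colour 1 is used to select pairs of hubs, and colour 2 to examine them.

\paragraph{Global moments.}
Fix one vertex of an edge, the centre of a wedge, or one vertex of a triangle. Lebesgue measure on the other positions induces a density $\jmath$ for the log-lengths. This density is continuous and positive on $\R$, $\R^2$ and $\Omega$, respectively. The last case uses $d\geq2$; see Appendix~\ref{app}.

Take $\chi\in\G^{\otimes k}$, supported in $\Omega$ if $k=3$. Sum $\chi/\jmath$ over the ordered edges ($k=1$), wedges ($k=2$) or triangles ($k=3$) of the graph whose distinguished vertex lies in $B_{n/2}$, and divide by $n/2$. Enumerate these statistics as $\widehat m_2,\widehat m_3,\ldots$, and let $\widehat m_1=\widehat\lambda=\#\bar\eta_n/n$.

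A statistic is \emph{available} if every position to which it could give nonzero weight lies in $B_n$. Its mean $m_j$ is then
\[
\lambda,\qquad \lambda^2\langle p_1,\chi\rangle,\qquad \lambda^3\langle p_2,\chi\rangle\qquad\text{or}\qquad \lambda^3\langle p_3,\chi\rangle .
\]

\paragraph{Moments of a pair.}
For two vertices $X,Y$ of colour 1, the measure $\mathrm dz/V$ induces densities $\jmath$ for $r_1$, for $r_2$ and for $(r_1,r_2)$. They do not depend on $x,y$. They are continuous and positive, the last one on $\{r:(r_1,r_2,0)\in\Omega\}$.

Take $\chi$ in $\G$, or in $\G^{\otimes2}$ with support in this set. Sum $\chi/\jmath$ over the colour-2 neighbours of $X$, of $Y$, or of both, and divide by $V/2$. Enumerate these statistics as $\widehat m_j^{XY}$, $j\geq1$. Let $\mathcal H$ be the $\sigma$-field of the graph induced by colour 1, including its ages and labels. Given $\mathcal H$, an available statistic has mean $m_j^{XY}$ equal to
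\[
\lambda\langle q_X,\chi\rangle,\qquad\lambda\langle q_Y,\chi\rangle\qquad\text{or}\qquad\lambda\langle q_{XY},\chi\rangle .
\]

\begin{lemma}[Uniform fluctuations]\label{lem:variance}
There are constants $C_j>0$, depending only on $d$ and $j$, such that, in every null or two-community model of intensity $\lambda$, the available statistics satisfy
\[
\operatorname{Var}\widehat m_j\leq\frac{C_j^2(1+\lambda)^6}n,\qquad
\operatorname{Var}(\widehat m_j^{XY}\mid\mathcal H)\leq\frac{C_j^2(1+\lambda)^6}V .
\]
\end{lemma}
The proof is in Appendix~\ref{app}.

For $X$ of colour 1, let $\deg^*X$ count its colour-1 neighbours $z$ with $|z-x|^d\leq n/\log n$. A \emph{$k$-candidate} is a pair of colour 1 such that
\[
V\geq\sqrt n\qquad\text{and}\qquad\min(\deg^*X,\deg^*Y)\geq V/k .
\]
If the graph induced by colour 1 has more than $n\log n$ edges, we declare that there are no candidates. Rank the $k$-candidates by decreasing $V$. These lists are observable and $\mathcal H$-measurable.

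\begin{definition}[The agnostic test]\label{def:test}
Let $\Theta=(2+\widehat\lambda)^3/\sqrt\alpha$. Set $\tau_n=0$ if some null model $(\lambda',\gamma',\varphi')$, whose moments we mark with a prime, satisfies both conditions below. Otherwise set $\tau_n=1$.
\begin{description}
\item[(T1)] For all available $j\leq\log n$, $\ |\widehat m_j-m_j'|<2^jC_j\Theta/\sqrt n$.
\item[(T2)] For all $i,k\leq\log n$, the $i$th $k$-candidate, if it exists, can be assigned ages $s',t'<V^{-2/3}$ for which
\[
|\widehat m_j^{XY}-(m_j^{XY})'|<2^{i+j+k}C_j\Theta/\sqrt V\qquad\text{for all available }j\leq\log n .
\]
\end{description}
\end{definition}
The reference moments are continuous in $V$. Acceptance is therefore an open condition on finitely many observed numbers, and $\tau_n$ is measurable.

\subsection{Level of the test}

\begin{proof}[Proof of Theorem~\ref{th:agnostic}, first assertion]
Fix $\lambda,\gamma$; all estimates below are uniform in $\varphi\in\F$. We claim that, with high probability, both true ages of every $k$-candidate with $k\leq\log n$ are below $V^{-2/3}$. Put $I_\varphi=\int_0^{n/\log n}\varphi$.

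Suppose first that $I_\varphi>\log^2n$. Count the ordered adjacent pairs of colour 1 with first vertex in $B_{n/2}$, both ages at least $1/2$, and $\kappa\leq n/\log n$. For large $n$, the boundary of $B_n$ does not affect this count. Its mean is of order $nI_\varphi$, and its variance is $O(nI_\varphi^2)$. It exceeds $2n\log n$ with high probability, and then there are no candidates.

Suppose now that $I_\varphi\leq\log^2n$. Under the Palm law at a vertex of age $u$, the variable $\deg^*$ is Poisson with mean at most $CI_\varphi\int_0^1g(u,u')^{-1}\dd u'\leq C'I_\varphi u^{-\gamma}$. A Poisson variable of mean $m$ exceeds $2m+x$ with probability at most $e^{-x}$. Hence, with high probability,
\begin{equation}\label{eq:degree}
\deg^*X\leq2C'I_\varphi u_X^{-\gamma}+2\log n\qquad\text{for all }X\text{ of colour 1}.
\end{equation}
An endpoint of a candidate then has age $O(V^{-1}\log^3n)$. Since $V\geq\sqrt n$, this proves the claim.

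We may therefore use the true model and the true ages in Definition~\ref{def:test}. With high probability, $\Theta\geq(1+\lambda)^3/\sqrt\alpha$. Apply Chebyshev's inequality and Lemma~\ref{lem:variance}, conditionally on $\mathcal H$ for (T2). Some comparison fails with probability at most
\[
\alpha\sum_{j\geq1}4^{-j}+\alpha\sum_{i,j,k\geq1}4^{-i-j-k}+o(1)\leq\alpha+o(1).\qedhere
\]
\end{proof}

\subsection{Power at the optimal rate}

\begin{proof}[Proof of Theorem~\ref{th:agnostic}, second assertion]
Work under $\Q_b$ with $b=b_n$. On $\{\tau_n=0\}$, let primes refer to a null model satisfying (T1) and (T2). The bounds $\OP(\cdot)$ below hold on this event, uniformly over such models.

Each fixed global statistic is used in (T1) for large $n$. By Lemma~\ref{lem:variance}, for each $\chi$ occurring in a global moment,
\begin{equation}\label{eq:close}
\lambda'-\lambda=\OP(n^{-1/2}),\qquad \langle p_k'-p_k,\chi\rangle=\OP(n^{-1/2}).
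\end{equation}
The family $\G$ is closed under differentiation. So the pairing of a residual with a fixed tensor product $\chi$ is a fixed polynomial in the exponent and in finitely many pairings of the $p$'s or $q$'s. These arguments range over bounded sets, on which the polynomial is Lipschitz. We use this in each of the three steps.

\emph{Step 1: wedges determine $\gamma$.}
Since $\Res_2(\gamma',p')=0$, \eqref{eq:close} gives
\[
\langle\Res_2(\gamma',p),\chi\rangle=\OP(n^{-1/2})\qquad\text{for every }\chi\in\G^{\otimes2}.
\]
The same bound holds after applying $\sB^0_\gamma(\partial)$. Since $\Res_2(\gamma,p)=0$,
\[
\sB^0_\gamma(\partial)\Res_2(\gamma',p)=\Pi(\partial)p_1^{\otimes2},\qquad
\Pi=\sB^0_{\gamma'}\sA^0_\gamma\sC_\gamma^{\otimes2}-\sB^0_\gamma\sA^0_{\gamma'}\sC_{\gamma'}^{\otimes2}.
\]
The function $p_1$ does not depend on $b$, and $\int p_1(r)e^r\dd r=\frac2{1-\gamma}\int\pbar\in(0,\infty)$. Lemma~\ref{lem:independent} applies to it, so every coefficient of $\Pi$ is $\OP(n^{-1/2})$.

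Evaluate $\Pi$ at $(1,1)$, where both polynomials $\sB^0$ are at least one. This gives $\rho(\gamma')-\rho(\gamma)=\OP(n^{-1/2})$, where, by \eqref{eq:K},
\[
\rho(\gamma):=K_\gamma(1,1,0)\,\sC_\gamma(1)^2=\frac9{20}+\frac9{10}\,\frac{(1+\gamma)(2+3\gamma)}{(1+2\gamma)(3+\gamma)} .
\]
The derivative
\[
\frac{\mathrm d\rho}{\mathrm d\gamma}=\frac9{10}\,\frac{1+10\gamma+11\gamma^2}{(1+2\gamma)^2(3+\gamma)^2}
\]
is bounded away from zero on $[0,1]$. Therefore
\begin{equation}\label{eq:gamma}
\gamma'-\gamma=\OP(n^{-1/2}).
\end{equation}

\emph{Step 2: triangles, for $\gamma\leq4/5$.}
Apply Lemma~\ref{lem:independent} to $\Psi$. It provides $\chi\in\G^{\otimes3}$, supported in $J^3\subset\Omega$, such that $c:=\langle\sA_\gamma(\partial)\Psi^{\otimes3},\chi\rangle\neq0$. By Lemma~\ref{lem:identities}, \eqref{eq:close} and \eqref{eq:gamma}, on $\{\tau_n=0\}$,
\[
cb^3=\langle\Res_3(\gamma,p)-\Res_3(\gamma',p'),\chi\rangle=\OP(n^{-1/2}).
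\]
As $b^3\sqrt n\to\infty$, the probability of this event tends to zero.

\emph{Step 3: one pair of hubs, for $\gamma>4/5$.}
Some mollification of $\Psi$ is a nonzero continuous function. So there are $\chi_0\in\G$ supported in $(-1/4,1/4)$, a nondegenerate compact interval $\mathcal I\subset(0,\infty)$ and $c>0$ such that
\[
|\langle\Psi(\cdot+\log w),\chi_0\rangle|\geq c\qquad\text{for all }w\in\mathcal I .
\]
Fix $\delta>0$. Call a pair $(x,s),(y,t)$ of colour 1, with $s<t$, \emph{good} if
\[
x\in B_{n/2},\qquad V\in[\delta D,2\delta D],\qquad s^\gamma V\in\mathcal I,\qquad t^\gamma V\in\mathcal I .
\]
These are conditions on the rescaled position and the type, and they confine the type to some $\Xi_R$. By Lemma~\ref{lem:mu}, the number of good pairs converges to a Poisson variable of mean $c_1\delta^{1-2/\gamma}$, with $c_1>0$ independent of $\delta$. Its expectation is bounded in $n$. When a good pair exists, select one in an $\mathcal H$-measurable way.

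We check that (T2) examines this pair. Under the two-point Palm law, $\deg^*$ of either endpoint dominates a Poisson variable of mean at least $c_2V$. To see this, count only neighbours of age at least $1/2$ with $\kappa\leq t_0$, where $\int_0^{t_0}\pbar>0$, and use $D=o(n/\log n)$. The graph has $\OP(n)$ edges by (A0), and $\delta D\geq\sqrt n$ for large $n$. Thus, for a fixed integer $k>2/c_2$, every good pair is a $k$-candidate with high probability.

The bound \eqref{eq:degree} also holds under $\Q_b$, with $\int\pbar$ in place of $I_\varphi$. With high probability, both ages of every $k$-candidate are therefore at most $CV^{-1/\gamma}$. The expected number of pairs with this property and $V\geq\delta D$ is
\[
O\Bigl(n\int_{\delta D}^\infty V^{-2/\gamma}\dd V\Bigr)=O(1).
\]
The rank of the selected pair among the $k$-candidates is thus tight. Each fixed moment of this pair is available for large $n$, since $D=o(n)$.

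Now (T2), Lemma~\ref{lem:variance} and \eqref{eq:close} give $\langle q'-q,\chi\rangle=\OP(D^{-1/2})$ for each moment of this pair. Its true and assigned ages are $O(D^{-2/3})$. Apply \eqref{eq:R4} to both models, with $\chi=\chi_0\otimes\chi_0$, and use \eqref{eq:gamma}. If $\tau_n=0$ and a good pair exists, then
\[
c^2b^2\leq\bigl|\langle\Res_4(\gamma,q)-\Res_4(\gamma',q'),\chi\rangle\bigr|+O(D^{-2/3})=\OP(D^{-1/2}).
\]
Since $b^2\sqrt D\to\infty$, it follows that
\[
\limsup_n\Q_b(\tau_n=0)\leq\exp\bigl(-c_1\delta^{1-2/\gamma}\bigr).
\]
Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{remark}[Estimating the attachment exponent]\label{rem:gamma}
Step 1 uses only the vertex, edge and wedge moments, whose means do not depend on $b$. Consider the set of exponents $\gamma'$ for which these comparisons in (T1) can be satisfied. Under every $\Q_b$, it contains $\gamma$ with asymptotic probability at least $1-\alpha$, and its diameter is $\OP(n^{-1/2})$. So $\gamma$ can be located at the parametric rate without ages or profiles, whether or not communities are present.
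\end{remark}

\begin{remark}[What is not proved]
The limit law in Theorem~\ref{th:oracle} concerns observed ages. With hidden ages, we determine the boundary but not the optimal power on it. For $d=1$ and hidden ages, the impossibility statement still holds, but our test does not apply, because triangles are degenerate; whether the boundary is then attained remains open. The shape of the signal is fixed while its amplitude decreases, and we make no claim about the computational cost of Definition~\ref{def:test}.
\end{remark}

\appendix
\section{Poisson limit and fluctuation estimates}\label{app}

\paragraph{End of the proof of Lemma~\ref{lem:mu}.}
Partition $B_n$ into equal cubes of volume $\ell\asymp D\log n=o(n)$, and call a vertex a hub if its age is at most $Ra$. The expected number of twin pairs meeting two cubes is $O((D/\ell)^{1/d})\to0$. The expected number of cubes containing at least three hubs is
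\[
O\bigl((n/\ell)(a\ell)^3\bigr)=O(a^{1-\gamma}\log^2n)\longrightarrow0 .
\]
With high probability, every twin pair therefore consists of the only two hubs of some cube. In particular, twin pairs are disjoint.

Retain only twin pairs of this kind. The cubes contribute independently, each at most one point, with probability $O(\ell/n)$. The squares of these probabilities have sum tending to zero. Coupling each Bernoulli count with a Poisson count shows that the process is within $o(1)$, in total variation, of a Poisson process with the same intensity.

Since $na^2D=1$, this intensity has density $e^{-\lambda Ra\ell}$ with respect to $\mathrm dx\otimes\nu$ where both endpoints lie in one cube, and density zero elsewhere. The density tends to one in $L^1(B_1\times\Xi_R)$, which gives the claimed limit.\qed

\paragraph{The densities $\jmath$.}
For a single log-length, polar coordinates give a density proportional to $e^r$. For a wedge, the density is a product of two of these.

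For $d\geq2$, fix $x\neq y$, and let $\varrho$ be the distance from $z$ to the line through them. In cylindrical coordinates, the map $z\mapsto(\ell_1,\ell_2)=(|z-x|,|z-y|)$ sends Lebesgue measure to the density
\[
c_d\,\frac{\ell_1\ell_2\,\varrho^{d-3}}{|x-y|}.
\]
This is continuous and positive wherever the triangle inequalities are strict. It gives the density for a pair and, after polar coordinates for $y-x$, the density for a triangle. Every weight $\chi/\jmath$ used in Section~\ref{sec:agnostic} is thus bounded and compactly supported.

\paragraph{Proof of Lemma~\ref{lem:variance}.}
We have $\operatorname{Var}\widehat m_1=\lambda/n$. For $j\geq2$, expand $\E\widehat m_j^2$ by the Mecke formula. Two disjoint tuples use independent ages, labels and edge variables, so together they contribute exactly $m_j^2$.

Two overlapping tuples involve at most five vertices, all within a bounded distance of a point of $B_{n/2}$. The weights are bounded, and edge indicators are at most one. These terms contribute at most $C(1+\lambda)^5/n$, with $C$ depending only on $d$ and $j$.

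Given $\mathcal H$, the vertices of colour 2, marked by their adjacencies to $X$ and $Y$, form a Poisson process of spatial intensity $\lambda/2$. Consequently,
\[
\operatorname{Var}(\widehat m_j^{XY}\mid\mathcal H)\leq\frac{2\lambda}V\int\frac{\chi^2}\jmath .
\]
Choosing $C_j$ large enough for both bounds proves the lemma.\qed

\begin{thebibliography}{99}
\bibitem{abs}
E.~Abbe, F.~Baccelli and A.~Sankararaman,
\emph{Community detection on Euclidean random graphs},
Information and Inference \textbf{10} (2021), 109--160.

\bibitem{blr}
R.~Bernard and R.~Lachi\`eze-Rey,
\emph{Distinguishability and community recovery in the weight-dependent random connection model},
arXiv:2611.37625 (2026).

\bibitem{bder}
S.~Bubeck, J.~Ding, R.~Eldan and M.~Z.~R\'acz,
\emph{Testing for high-dimensional geometry in random graphs},
Random Structures \& Algorithms \textbf{49} (2016), 503--532.

\bibitem{gl}
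C.~Gao and J.~Lafferty,
\emph{Testing for global network structure using small subgraph statistics},
arXiv:1710.00862 (2017).

\bibitem{gglm}
P.~Gracar, A.~Grauer, L.~L\"uchtrath and P.~M\"orters,
\emph{The age-dependent random connection model},
Queueing Systems \textbf{93} (2019), 309--331.

\bibitem{glm}
P.~Gracar, L.~L\"uchtrath and P.~M\"orters,
\emph{Percolation phase transition in weight-dependent random connection models},
Advances in Applied Probability \textbf{53} (2021), 1090--1114.

\bibitem{ho}
C.~Hirsch and T.~Owada,
\emph{Limit theorems under heavy-tailed scenario in the age dependent random connection models},
arXiv:2409.05226 (2024).

\bibitem{huangli}
D.~Huang and S.~Li,
\emph{Detecting random geometric graphs with general kernel},
arXiv:2610.12765 (2026).

\bibitem{janson}
S.~Janson,
\emph{Random regular graphs: asymptotic distributions and contiguity},
Combinatorics, Probability and Computing \textbf{4} (1995), 369--405.

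\bibitem{jkl}
J.~Jin, Z.~T.~Ke and S.~Luo,
\emph{Optimal adaptivity of signed-polygon statistics for network testing},
Annals of Statistics \textbf{49} (2021). arXiv:1904.09532.

\bibitem{lp}
G.~Last and M.~Penrose,
\emph{Lectures on the Poisson Process},
Cambridge University Press, 2017.

\bibitem{linlu}
Z.~Lin and H.~Lu,
\emph{Sharp detection and triangle likelihood limits for quadratic spherical kernel graphs},
arXiv:2610.24759 (2026).

\bibitem{mns}
E.~Mossel, J.~Neeman and A.~Sly,
\emph{Reconstruction and estimation in the planted partition model},
Probability Theory and Related Fields \textbf{162} (2015), 431--461.

\bibitem{sb}
B.~Silverman and T.~Brown,
\emph{Short distances, flat triangles and Poisson limits},
Journal of Applied Probability \textbf{15} (1978), 815--825.

\bibitem{vdv}
A.~W.~van der Vaart,
\emph{Asymptotic Statistics},
Cambridge University Press, 1998.
\end{thebibliography}
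\end{document}
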